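# GLUING DONSKER CLASSES WITH VARIABLE AMPLITUDES

Claude

*Autonomous unpublished manuscript*

Donsker classes on the cells of a countable partition are glued together with amplitudes that vary with the function. The sum of suprema in van der Vaart's partitioning theorem is replaced by a supremum of sums, together with a Donsker condition on the envelopes. These conditions are also necessary if the envelopes belong to a fixed multiple of the local classes. When only bounds on the local expected suprema are given and the law is nonatomic, the admissible sets of amplitudes are characterized by a series with Pareto coefficients. As an application, let $X$ have a bounded planar density $p$ such that $|z|^2p(z)$ is comparable at infinity to a positive nonincreasing function of $|z|$. Then the closed convex sets are Donsker if and only if $\mathrm E(\log\log(e+|X|))^{3/2}<\infty$.

*Key words and phrases.* Donsker class, empirical central limit theorem, partition, convex sets, lower layers.

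## 1. Two general results

Let $X_1,X_2,\dots$ be the coordinates on a countable product of copies of a probability space $(\mathscr X,\mathscr A,P)$. Write $\mathbb G_n=n^{-1/2}\sum_{i\le n}(\delta_{X_i}-P)$ and $\|\mathbb G_n\|_{\mathscr F}=\sup_{f\in\mathscr F}|\mathbb G_nf|$. A class $\mathscr F$ of square integrable functions is Donsker if $\mathbb G_n$ has a tight Gaussian weak limit in $l^\infty(\mathscr F)$. Stars indicate outer expectations and measurable covers, and $\lesssim$ means inequality up to a universal constant.

Fix a measurable partition $\mathscr X=\bigcup_{j\ge1}\mathscr X_j$. We ignore null sets and assume that $p_j=P(\mathscr X_j)>0$. Van der Vaart (1996, Theorem 1.1) proved that a class $\mathscr F$ with an integrable envelope is Donsker if its restrictions $\mathscr F_j$ to the cells are Donsker and

$$\sup_n\mathrm E^*\|\mathbb G_n\|_{\mathscr F_j}\le c_j,\qquad \sum_jc_j<\infty. \tag{1}$$

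See also van der Vaart and Wellner (1996, Theorem 2.10.24). The theorem extends a result of Giné and Zinn (1986) on Lipschitz functions. Later, Nickl and Pötscher (2007) and Nickl (2006) treated Besov balls on $\mathbb R^d$ through weighted entropy bounds.

By the Borisov–Durst theorem, no weaker condition on the sequence $(c_j)$ alone will do. However, (1) treats the class as if one function could be extremal on all cells at once. Often this is impossible. A convex curve, for instance, meets few cells of a grid. We keep track of such constraints as follows.

Let $\mathscr B_j$ be a nonempty Donsker class of functions that vanish off $\mathscr X_j$, and put
$$e_{nj}=\mathrm E^*\|\mathbb G_n\|_{\mathscr B_j}.$$
Let $A$ be a nonempty set of nonnegative sequences with $\bar a_j=\sup_{a\in A}a_j<\infty$ for each $j$. The glued class is

$$\mathscr F(A)=\bigcup_{a\in A}\Big\{\sum_jt_jf_j:\ f_j\in\mathscr B_j,\ |t_j|\le a_j\text{ for all }j\Big\}.$$

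**THEOREM 1.1.** *Let $F_j$ be an integrable envelope of $\mathscr B_j$ that vanishes off $\mathscr X_j$. Then $\mathscr F(A)$ is Donsker if*

(i) $\displaystyle\lim_{k\to\infty}\limsup_{n\to\infty}\ \sup_{a\in A}\sum_{j>k}a_je_{nj}=0$, *and*

(ii) *for some $b\in A$ the class $\mathscr H=\{\sum_j(a_j-b_j)F_j:a\in A\}$ is Donsker.*

*Conversely, if $\mathscr F(A)$ is Donsker, then* (i) *holds. If in addition $F_j\in K\mathscr B_j$ for a constant $K$ and all $j$, then* (ii) *holds too.*

Van der Vaart's theorem is obtained with $\mathscr B_j=\mathscr F_j$ and $A=\{(1,1,\dots)\}$. Then $\mathscr F\subset\mathscr F(A)$ and $\mathscr H=\{0\}$, and (1) implies (i). In general the local classes enter the conditions only through $e_{nj}$ and $F_j$. If the envelopes are constant on the cells, then $\mathscr H$ consists of step functions.

The second theorem uses no information on the envelopes. It determines exactly what can be deduced from the bounds $c_j$. Let $\theta_1,\theta_2,\dots$ be independent, with $\Pr(\theta_j>t)=t^{-2}$ for $t\ge1$.

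**THEOREM 1.2.** *Let $0<c_j<\infty$. If*

$$\lim_{k\to\infty}\mathrm E\sup_{a\in A}\sum_{j>k}a_jc_j\theta_j=0, \tag{2}$$

*then $\mathscr F(A)$ is Donsker for all local Donsker classes $\mathscr B_j$ with $\sup_ne_{nj}\le c_j$. If* (2) *fails and $P$ is nonatomic, then there are finite classes $\mathscr B_j$ of bounded functions, with $\sup_ne_{nj}\le c_j$, for which $\mathscr F(A)$ is not Donsker.*

Since $\mathrm E\theta_j=2$, condition (2) reduces to $\sum c_j<\infty$ when $A=\{(1,1,\dots)\}$. So this theorem also contains van der Vaart's. In both theorems the sufficient conditions pass to subclasses of $\mathscr F(A)$, while the converses concern the full class. Section 2 evaluates (2) in examples, and Section 3 applies Theorem 1.1 to convex sets.

Let $\rho(f)$ be the standard deviation of $f(X_1)$, and let $\mathbb G_n^\circ=n^{-1/2}\sum_{i\le n}\varepsilon_i\delta_{X_i}$ for independent random signs $\varepsilon_i$. We use the following standard facts. The numbers refer to van der Vaart and Wellner (1996).

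- **(F1)** Subsets, multiples, symmetric convex hulls and finite sums of Donsker classes are Donsker. So is the class of pairwise intersections from two Donsker classes of sets. [Section 2.10; for sums see also van der Vaart (1996), Theorem A.3.]
- **(F2)** A Donsker class $\mathscr G$ is $\rho$-totally bounded, and $\lim_{\delta\downarrow0}\limsup_n\mathrm E^*\|\mathbb G_n\|_{\mathscr G_\delta}=0$, where $\mathscr G_\delta=\{f-g:f,g\in\mathscr G,\ \rho(f-g)<\delta\}$. [2.3.11 and 2.3.12.]
- **(F3)** $\mathrm E^*\|\mathbb G_n\|_{\mathscr G}\le2\mathrm E^*\|\mathbb G_n^\circ\|_{\mathscr G}$ and $\mathrm E^*\|\mathbb G_n^\circ\|_{\mathscr G}\le2\mathrm E^*\|\mathbb G_n\|_{\mathscr G}+\|P\|_{\mathscr G}$. [2.3.6.]
- **(F4)** For independent symmetric processes $Z_i$ with partial sums $S_i$, both $\Pr^*(\max_{i\le r}\|Z_i\|>u)$ and $\Pr^*(\max_{i\le r}\|S_i\|>u)$ are at most $2\Pr^*(\|S_r\|>u)$. [A.1.2.]
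- **(F5)** On a product space, a function of some of the coordinates has a cover depending on those coordinates only. For nonnegative functions of disjoint groups of coordinates, the cover of the sum is the sum of the covers. [Dudley (1999), Section 3.2.]

For $I\subset\mathbb N$, let $\mathscr X_I=\bigcup_{j\in I}\mathscr X_j$ and $\mathscr F_I=\{f1_{\mathscr X_I}:f\in\mathscr F(A)\}$, which is a subclass of $\mathscr F(A)$. Put $|y|_I=\sup_{a\in A}\sum_{j\in I}a_j|y_j|$. For finite $I$,

$$\|\mathbb G_n\|_{\mathscr F_I}=\big|(\|\mathbb G_n\|_{\mathscr B_j})_j\big|_I. \tag{3}$$

**LEMMA 1.3.** *Let $\tau_{nk}=\sup_{m>k}\mathrm E^*\|\mathbb G_n\|_{\mathscr F_{(k,m]}}$. Then $\mathscr F(A)$ is Donsker if and only if $\lim_k\limsup_n\tau_{nk}=0$.*

PROOF. Choose $k_0$ with $P(\mathscr X_{(k_0,\infty)})\le1/2$. Square integrable functions supported on this set satisfy $Pf^2\le2\rho(f)^2$.

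If $\mathscr F(A)$ is Donsker, then $\mathscr F_{(k_0,\infty)}$ is therefore totally bounded in $L_2(P)$. Hence the $L_2(P)$-radius of $\mathscr F_{(k,\infty)}$ tends to zero. Since $0\in\mathscr F(A)$, the condition follows from (F2).

Conversely, take $k\ge k_0$ with $\limsup_n\tau_{nk}<\infty$. For $f\in\mathscr F_{(k,m]}$ we have $\mathrm E|\mathbb G_nf|\to\sqrt{2/\pi}\,\rho(f)$. This bounds $Pf^2$ uniformly in $f$ and $m$, so the members of $\mathscr F(A)$ are square integrable. It follows that $\|\mathbb G_n\|_{\mathscr F_{(k,m]}}$ increases to $\|\mathbb G_n\|_{\mathscr F_{(k,\infty)}}$ as $m\to\infty$. By monotone convergence the limit has outer expectation $\tau_{nk}$.

The class $\mathscr F_{[1,k]}$ is Donsker by (F1). Thus $\mathbb G_n$ is the sum of an asymptotically tight process and a process whose expected norm is $\tau_{nk}$. Letting $k\to\infty$ in the finite partition criterion [van der Vaart and Wellner (1996), Theorem 1.5.6] shows that $\mathbb G_n$ is asymptotically tight. Its marginals converge by the central limit theorem. □

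The main tool for Theorem 1.1 is the next inequality. For $m=1$ it is essentially due to Berger (1991); see also Pinelis (1994). The martingale decomposition is Yurinskii's. Our observation is that disjoint supports allow all cells to be compared at once, with no loss in $m$.

**LEMMA 1.4.** *Let the classes $\mathscr G_1,\dots,\mathscr G_m$ have integrable envelopes $F_1,\dots,F_m$ with disjoint supports, and let $Y_j=\|\mathbb G_n\|^*_{\mathscr G_j}$. For every convex $\psi:\mathbb R^m\to\mathbb R$,*

$$\mathrm E\psi(Y-\mathrm EY)\le\mathrm E\psi(2\mathbb G_n^\circ F_1,\dots,2\mathbb G_n^\circ F_m).$$

PROOF. Put $\Phi=n^{-1/2}(F_1,\dots,F_m)$ and let $\mathrm E_i$ denote expectation given $X_1,\dots,X_i$. By (F5) the vector $U_i$ with coordinates $\|\mathbb G_n-n^{-1/2}\delta_{X_i}\|^*_{\mathscr G_j}$ can be taken free of $X_i$. Coordinatewise, $|Y-U_i|\le\Phi(X_i)$ almost surely. At most one coordinate of $\Phi(X_i)$ is nonzero, so

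$$Z_i:=\mathrm E_i(Y-U_i)=\eta_i\Phi(X_i)$$

for a *scalar* variable $\eta_i\in[-1,1]$. Moreover $d_i:=\mathrm E_iY-\mathrm E_{i-1}Y=Z_i-\mathrm E_{i-1}Z_i$.

Given $X_1,\dots,X_{i-1}$, let $Z_i'$ be an independent copy of $Z_i$. For convex $\chi$,

$$\mathrm E_{i-1}\chi(d_i)\le\mathrm E_{i-1}\chi(Z_i-Z_i')\le\tfrac12\mathrm E_{i-1}\big[\chi(2Z_i)+\chi(-2Z_i)\big]\le\mathrm E\chi(2\varepsilon_i\Phi(X_i)).$$

The last step holds because $t\mapsto\chi(tv)+\chi(-tv)$ is even and convex. Apply this to translates of $\psi$ in order to replace $d_n,d_{n-1},\dots,d_1$, one at a time, by independent copies of $2\varepsilon_1\Phi(X_1)$ in $\mathrm E\psi(\sum_id_i)$. □

PROOF OF THEOREM 1.1. Let $I=(k,m]$, $Y_j=\|\mathbb G_n\|^*_{\mathscr B_j}$ and $H_a=\sum_j(a_j-b_j)F_j$. Write

$$a_jY_j=a_je_{nj}+b_j(Y_j-e_{nj})+(a_j-b_j)(Y_j-e_{nj}).$$

The middle term has mean zero and does not involve $a$. By (3) and Lemma 1.4 with $\psi(y)=\sup_a\sum_{j\in I}(a_j-b_j)y_j$,

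$$\mathrm E^*\|\mathbb G_n\|_{\mathscr F_I}\le\sup_{a\in A}\sum_{j\in I}a_je_{nj}+2\,\mathrm E\sup_{a\in A}\big|\mathbb G_n^\circ(H_a1_{\mathscr X_I})\big|. \tag{4}$$

The suprema on the right may be restricted to a countable subset of $A$ that is dense for coordinatewise convergence.

On $\mathscr X_1$ we have $|PH_a|\le|H_a-PH_a|+\bar a_1F_1$. Integration gives $p_1|PH_a|\le\rho(H_a)+\bar a_1PF_1$. Together with (ii) and (F2), this shows that $\mathscr H$ is totally bounded in $L_2(P)$. Choose $h_1,\dots,h_L\in\mathscr H$ such that every $H_a$ is at distance less than $\delta$ from some $h_{l(a)}$.

By Jensen's inequality for the signs, deleting the indicator from $\mathrm E\sup_a|\mathbb G_n^\circ((H_a-h_{l(a)})1_{\mathscr X_I})|$ can only increase it. Hence, by (F3), the last expectation in (4) is at most

$$\sum_{l\le L}\|h_l1_{\mathscr X_{(k,\infty)}}\|_{P,2}+2\mathrm E^*\|\mathbb G_n\|_{\mathscr H_\delta}+\delta .$$

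This bound is free of $m$. Let $n\to\infty$, then $k\to\infty$, and then $\delta\to0$. In view of (i) and (F2), Lemma 1.3 shows that $\mathscr F(A)$ is Donsker.

For the converse, split $\mathscr X^n$ into the countably many sets $\mathscr X_{j_1}\times\dots\times\mathscr X_{j_n}$. On each of them the variables $\|\mathbb G_n\|_{\mathscr B_j}$ depend on disjoint groups of coordinates. So (3) and (F5) give $\mathrm E^*\|\mathbb G_n\|_{\mathscr F_I}\ge\sum_{j\in I}a_je_{nj}$ for every $a\in A$, and (i) follows from Lemma 1.3. If $F_j\in K\mathscr B_j$, then $\mathscr H\subset K(\mathscr F(A)-\mathscr F(A))$, which is Donsker by (F1). □

PROOF OF THEOREM 1.2. *Sufficiency.* Let $I=(k,m]$, with $k$ so large that $p_j\le1/2$ for $j>k$. For these $j$ we have $\|P\|_{\mathscr B_j}\le2c_j$, since $e_{1j}\ge(1-p_j)\|P\|_{\mathscr B_j}$. By (F3), $\mathrm E^*\|\mathbb G_n^\circ\|_{\mathscr B_j}\le4c_j$ for all $n$.

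On a product space take independent signs $\varepsilon_{ji}$ and variables $X_{ji}$ with law $P(\cdot\mid\mathscr X_j)$. Put

$$S_j(l)=\Big\|\sum_{i\le l}\varepsilon_{ji}\delta_{X_{ji}}\Big\|^*_{\mathscr B_j},\qquad M_j(l)=\max_{l'\le l}S_j(l').$$

Let $N_j(n)$ be the cell counts of the first $n$ terms of an independent sample from $P$. Splitting $\mathscr X^n$ as in the preceding proof, and using (F5), we see that $(\sqrt n\|\mathbb G_n^\circ\|^*_{\mathscr B_j})_j$ has the law of $(S_j(N_j(n)))_j$.

Let $\Pi_t$ be an independent Poisson variable with mean $t$. Since $M_j$ is nondecreasing and $\inf_n\Pr(\Pi_n\ge n)>0$, (F3) gives

$$\sqrt n\,\mathrm E^*\|\mathbb G_n\|_{\mathscr F_I}\lesssim\mathrm E\big|\big(M_j(N_j(\Pi_n))\big)_j\big|_I. \tag{5}$$

The coordinates on the right are independent.

We bound their tails by the blocking argument that gives weak second moments in the Banach space central limit theorem; compare Pisier and Zinn (1978). The variable $V_j(t)=S_j(N_j(\Pi_t))$ satisfies $\mathrm EV_j(t)\le4c_j\mathrm E\sqrt{\Pi_t}\le4c_j\sqrt t$. For an integer $r\ge1$, represent the sum defining $V_j(rn)$ as $r$ consecutive blocks with independent Poisson lengths of mean $np_j$. Apply (F4) given these lengths. With $u=16c_j\sqrt{rn}$ we get

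$$1-\big(1-\Pr(V_j(n)>u)\big)^r\le2\Pr(V_j(rn)>u)\le\tfrac12 .$$

Thus $\Pr(V_j(n)>u)\le1/r$, and a second use of (F4) gives $\Pr(M_j(N_j(\Pi_n))>u)\le2/r$. For $t\ge1$ take $r=\lceil2t^2\rceil\le4t^2$. This shows that $M_j(N_j(\Pi_n))$ is stochastically smaller than $32\sqrt n\,c_j\theta_j$. By independence and (5), $\tau_{nk}$ is at most a universal multiple of the expectation in (2). Lemma 1.3 applies.

*Necessity.* If (2) fails, monotone convergence provides $\delta>0$, finite sets $I_1<I_2<\cdots$ and integers $R_l\ge1$ with

$$\mathrm E\big|\big(c_j(\theta_j\wedge2^{R_l})\big)_j\big|_{I_l}>\delta .$$

Choose $n_l\uparrow\infty$ with $n_lp_j\ge2$ for $j\in I_l$. Put $\mathscr B_j=\{0\}$ for $j\notin\bigcup_lI_l$. Now fix $l$ and drop it from the notation.

For $j\in I$ choose disjoint sets $D_{jrs}\subset\mathscr X_j$, for $0\le r,s\le R$, with $P(D_{jrs})=4^{-r}/(n(R+1))$. Define

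$$f_{jrs}=2^r\sqrt n\,1_{D_{jrs}},\qquad\mathscr B_j=\{c_jf_{jrs}/6:0\le r,s\le R\}.$$

For an arbitrary sample size $m$ put $h_r=2^r\sqrt{n/m}$. Then

$$\sum_s\mathrm E|\mathbb G_mf_{jrs}|\le\frac2{h_r},\qquad\sum_s\mathrm E(\mathbb G_mf_{jrs})^4\le\frac3{R+1}+h_r^2 .$$

Use the first bound when $h_r>1$ and the second when $h_r\le1$. This gives $\mathrm E\max_{r,s}|\mathbb G_mf_{jrs}|\le4+(13/3)^{1/4}<6$. Hence $e_{mj}\le c_j$ for all $m$.

Let $W_j(m)$ be the largest $2^r$ such that $\bigcup_sD_{jrs}$ contains one of $X_1,\dots,X_m$, and zero if there is none. If $D_{jrs}$ contains one of $X_1,\dots,X_n$, then $\mathbb G_nf_{jrs}\ge2^r-1/2$. Hence $\|\mathbb G_n\|_{\mathscr B_j}\ge c_jW_j(n)/12$. The function $\varphi(m)=\mathrm E|(c_jW_j(m))_j|_I$ is nondecreasing and subadditive, so

$$\mathrm E\varphi(\Pi_n)\le\mathrm E\lceil\Pi_n/n\rceil\,\varphi(n)\le2\varphi(n).$$

The variables $W_j(\Pi_n)$ are independent, and $\Pr(W_j(\Pi_n)\ge2^r)\ge1-\exp(-4^{-r})\ge4^{-r}/2$ for $0\le r\le R$. They therefore dominate $\frac12\beta_j(\theta_j\wedge2^R)$ stochastically, where the $\beta_j$ are independent Bernoulli variables with mean $1/2$. Jensen's inequality for the $\beta_j$ gives $\mathrm E\varphi(\Pi_n)\ge\delta/4$.

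By (3), $\mathrm E\|\mathbb G_{n_l}\|_{\mathscr F_{I_l}}\ge\delta/96$ for every $l$. So $\limsup_n\tau_{nk}\ge\delta/96$ for every $k$, and $\mathscr F(A)$ is not Donsker by Lemma 1.3. □

## 2. Amplitudes in a ball

For balls in $l^p$, condition (2) can be computed. Van der Vaart's condition is the case $p=\infty$.

**COROLLARY 2.1.** *Let $A$ be the nonnegative part of the unit ball of $l^p$, and let $1/p+1/q=1$. Then* (2) *is equivalent to*

$$\begin{aligned}&\textstyle\sum_jc_j^q<\infty&&\text{if }2<p\le\infty,\\&\textstyle\sum_jc_j^2\log(e+1/c_j)<\infty&&\text{if }p=2,\\&\textstyle\sum_jc_j^2<\infty&&\text{if }1\le p<2.\end{aligned}$$

PROOF. All the conditions force $c_j\to0$, so assume $c_j\le1$. The supremum in (2) is the $l^q$-norm of $(\zeta_j)_{j>k}$, where $\zeta_j=c_j\theta_j$. We have $\Pr(\zeta_j>1)=c_j^2$ and $\mathrm E\zeta_j1\{\zeta_j>1\}=2c_j^2$. For finite $q$, direct integration shows that $\mathrm E(\zeta_j\wedge1)^q$ is comparable to the $j$th term of the stated series. Sufficiency follows from

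$$\mathrm E\|(\zeta_j)_{j>k}\|_q\le\Big(\sum_{j>k}\mathrm E(\zeta_j\wedge1)^q\Big)^{1/q}+2\sum_{j>k}c_j^2,$$

and necessity from the three series theorem. For $q=\infty$, sufficiency follows from the case $q=3$ and necessity from the Borel–Cantelli lemma. □

These special cases are related to the work of Pisier and Zinn (1978) and Giné and Zinn (1983) on $L_p$-spaces and sums of Banach spaces, where $l^2$-sums are also exceptional. The case $p=2$ shows that (ii) cannot be dropped from Theorem 1.1, because there $\sum c_j^2<\infty$ already implies (i). With square integrable envelopes the logarithm disappears.

**COROLLARY 2.2.** *If $A$ is bounded in $l^2$ and $\sum_j(\sup_ne_{nj}^2+PF_j^2)<\infty$, then $\mathscr F(A)$ is Donsker.*

PROOF. By (4) and the Cauchy–Schwarz inequality, $\tau_{nk}$ is at most a fixed multiple of $(\sum_{j>k}e_{nj}^2)^{1/2}+(\sum_{j>k}PF_j^2)^{1/2}$. Apply Lemma 1.3. □

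Sparsity constraints can be handled too. Suppose that $c_j=\gamma_m$ for $2^m\le j<2^{m+1}$. Let $A$ consist of the zero–one sequences with at most $k_m$ ones in this range, for integers $1\le k_m\le2^m$. The $i$th largest of $\theta_1,\dots,\theta_N$ has mean of order $\sqrt{N/i}$. Hence (2) is equivalent to $\sum_m\gamma_m\sqrt{k_m2^m}<\infty$, whereas (1) asks for $\sum_m\gamma_m2^m<\infty$.

## 3. Convex sets in the plane

Let $\mathscr C$ be the class of closed convex subsets of $\mathbb R^2$, and let $P$ have Lebesgue density $p$. If $p\le\beta$ on a rectangle $R$, then $\mathscr C\cap R$ is Donsker and

$$\sup_n\mathrm E^*\|\mathbb G_n\|_{\mathscr C\cap R}\lesssim\sqrt{\beta\,\mathrm{area}(R)}. \tag{6}$$

See Bolthausen (1978) and van der Vaart (1996, Section 4); an affine map reduces $R$ to the unit square.

For $p(z)\asymp|z|^{-\alpha}$ at infinity, van der Vaart's Corollary 4.1 shows that $\mathscr C$ is Donsker when $\alpha>4$. His theorem, applied to dyadic annuli, reaches the tails $|z|^{-2}(\log|z|)^{-\gamma}$ with $\gamma>2$. The actual boundary lies much further out.

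**THEOREM 3.1.** *Let $\phi$ be positive and nonincreasing, and put $J=\int_{16}^\infty\phi(r)(\log\log r)^{3/2}\,dr/r$.*

(a) *If $p$ is bounded, $p(z)\le|z|^{-2}\phi(|z|)$ for all large $|z|$, and $J<\infty$, then $\mathscr C$ is Donsker.*

(b) *If $p(z)\ge|z|^{-2}\phi(|z|)$ for all large $|z|$, and $J=\infty$, then $\mathscr C$ is not pre-Gaussian, and hence not Donsker.*

Thus, for bounded $p$ with $p(z)\asymp|z|^{-2}\phi(|z|)$ at infinity, $\mathscr C$ is Donsker exactly when $\mathrm E(\log\log(e+|X_1|))^{3/2}<\infty$. For the tails $|z|^{-2}(\log|z|)^{-1}(\log\log|z|)^{-\gamma}$ the condition is $\gamma>5/2$.

We call a set of cells in a rectangular grid a *staircase* if it is a lower set for the coordinatewise order. A grid with $N$ columns and at most $N$ rows has at most $4^N$ staircases. The exponent $3/2$ comes from the known discrepancy of lower sets, in the form given in Lemma A.1.

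PROOF. After a dilation we may assume that the bounds on $p$ hold for $|z|\ge2$. Put $w_m=2^m\phi(2^{2^m})$ for $m\ge0$. By monotonicity, $J<\infty$ if and only if $\sum_mm^{3/2}w_m<\infty$.

Up to a null set, the plane is the union of $[-2,2]^2$ and eight congruent regions, one of which is $\{x\ge2,\ 0<y\le x\}$. By (6) and (F1) it suffices to work in this region. Its complement is regarded as one further cell, on which all functions vanish. The projective map $(v,u)=(1/x,y/x)$ sends the region onto $S=(0,1/2]\times(0,1]$. Both the map and its inverse preserve convexity.

For $i\ge1$, *column* $i$ is the part of $S$ where $2^{-i-1}<v\le2^{-i}$. *Block* $\mathscr Y_m$ is the union of the columns $2^m\le i<2^{m+1}$. On column $i$ of block $m$, the transformed density $q=px^3$ satisfies

$$q\le2^{i+1-m}w_m\ \text{ in case (a)},\qquad q\ge2^{i+1-m}w_{m+2}/16\ \text{ in case (b)}. \tag{7}$$

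*Part* (a). By separation, a compact convex set $C$ is the intersection of the four sets $C+Q$, where $Q$ runs through the closed quadrants. By (F1) it suffices to treat each of these four types. We consider closed convex lower sets $C$. The other types differ only in the directions in which the grids are read.

Cut each column of $\mathscr Y_m$ into $2^m$ rectangular cells of equal height. Then $\mathscr Y_m$ becomes a $2^m\times2^m$ grid. For each cell, the density bound (7) times the area equals $4^{-m}w_m$. Let $C^-$ be the union of the cells contained in $C$, and $C^+$ the union of those that meet $C$. Within each block these sets are staircases.

We first show that the class $\mathscr D$ of all sets $C^\pm$ is Donsker. For a staircase $L$ in $\mathscr Y_m$, let $\Delta(L)\in[0,1]$ be the difference between its largest and smallest column heights. The height of $C\cap S$ is a monotone function of $v$, so

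$$\sum_m\Delta(C^\pm\cap\mathscr Y_m)\le1+\sum_m2^{1-m}=5.$$

Put $\delta_m=(m+1)^{-3/2}$. Let $\mathscr B_m'$ be the finite class of functions $(\Delta(L)+\delta_m)^{-1/2}1_L$, for $L$ a staircase in $\mathscr Y_m$. The indicators of the sets in $\mathscr D$ are glued from these classes, with amplitudes that are bounded in $l^2$. The envelope $\delta_m^{-1/2}1_{\mathscr Y_m}$ has second moment at most $w_m/\delta_m$, which is summable. By Corollary 2.2 it is enough to prove that

$$\mathrm E\|\mathbb G_n\|_{\mathscr B_m'}\lesssim\sqrt{w_m/\delta_m}. \tag{8}$$

Given $L$, let $r$ be the largest integer with $2^{-r}\ge\Delta(L)\vee\delta_m$. Then $0\le r\le m$. For some integer $0\le l<2^r$, the set $L$ is the disjoint union of $\mathscr Y_m\cap\{u\le l2^{-r}\}$ and $L\cap B_{rl}$, where

$$B_{rl}=\mathscr Y_m\cap\{l2^{-r}<u\le(l+2)2^{-r}\}.$$

With $Z_{rl}=2^{r/2}\max_L|\mathbb G_n1_{L\cap B_{rl}}|$, it follows that

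$$\|\mathbb G_n\|_{\mathscr B_m'}\le\delta_m^{-1/2}\sup_t\big|\mathbb G_n1_{\mathscr Y_m\cap\{u\le t\}}\big|+\sqrt2\max_{r,l}Z_{rl}.$$

The first supremum runs over nested sets, so its mean is $\lesssim\sqrt{w_m}$ by (F3) and (F4). Lemma A.1(a) gives $\mathrm EZ_{rl}\lesssim\sqrt{w_m}(m+1)^{3/4}$. Lemma 1.4, with one class and $\psi(y)=y^2$, gives $\operatorname{var}Z_{rl}\le4\cdot2^rP(B_{rl})\le8w_m$. There are at most $2/\delta_m$ pairs $(r,l)$. Therefore

$$\mathrm E\max_{r,l}Z_{rl}\le\max_{r,l}\mathrm EZ_{rl}+\Big(\sum_{r,l}\operatorname{var}Z_{rl}\Big)^{1/2}\lesssim\sqrt{w_m/\delta_m}.$$

This proves (8), so $\mathscr D$ is Donsker.

Now apply Theorem 1.1 to the partition into small cells, numbered block by block. Let $\mathscr B_j$ consist of the indicators of closed convex sets intersected with cell $j$, and let $F_j$ be the indicator of the cell. Let $A$ consist of the zero–one sequences that mark the cells of some $C^+\setminus C^-$, and take $b=0$. Condition (ii) holds because $\mathscr H$ consists of the functions $1_{C^+}-1_{C^-}$.

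If a cell meets $C$, then every cell strictly below it and strictly to its left lies in $C$. So $C^+\setminus C^-$ has at most one cell on each ascending diagonal of $\mathscr Y_m$, and at most $2^{m+1}$ cells in that block. By (6), each has $e_{nj}\lesssim2^{-m}\sqrt{w_m}$. Block $m$ thus contributes $\lesssim\sqrt{w_m}$ to $\sum_ja_je_{nj}$, uniformly in $a$ and $n$. Since

$$\sum_m\sqrt{w_m}\le\Big(\sum_mw_m/\delta_m\Big)^{1/2}\Big(\sum_m\delta_m\Big)^{1/2}<\infty,$$

condition (i) holds. Finally, $1_{C\cap S}-1_{C^-}\in\mathscr F(A)$, so (F1) completes the proof of (a).

*Part* (b). Put $\omega_m=w_{m+2}/16$, and let $\mu$ be the measure on $S$ whose density is the lower bound in (7). Then $\sum\omega_m=\mu(S)\le1$ and $\sum m^{3/2}\omega_m=\infty$. Let $\mathbb W$ be Gaussian white noise with intensity $\mu$.

A white noise for $P$ is a Brownian bridge plus an independent standard normal multiple of $P$. It can also be written as $\mathbb W$ plus an independent centered noise. So if $\mathscr C$ were pre-Gaussian, Jensen's inequality would bound $\mathrm E\max_C\mathbb W(C)$ uniformly over finite families of convex subsets of $S$. We show that there is no such bound.

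Fix positive numbers $\Delta_0,\dots,\Delta_M$ with sum 1, and put $\Delta_m=0$ for $m>M$. For $m\le M$ consider the rectangle

$$\mathscr Y_m\cap\Big\{\sum_{k>m}\Delta_k<u\le\sum_{k\ge m}\Delta_k\Big\}.$$

Cut each of its columns into $2^m$ cells of equal height. Every cell has $\mu$-measure $4^{-m}\omega_m\Delta_m$. In this grid choose a staircase $L_m$ whose heights are nonincreasing in the column index $i$.

Let $h_i$ be the $u$-coordinate reached by the staircase in column $i$, with $h_i=0$ for $i\ge2^{M+1}$. Then $h_1\ge h_2\ge\cdots$. For $L=(L_0,\dots,L_M)$, let $D_L$ be the set that equals $\{u\le h_i\}$ on column $i$. The $L_m$ can be chosen separately, so Lemma A.1(b) gives

$$\mathrm E\max_L\mathbb W(D_L)\gtrsim\sum_{m\le M}m^{3/4}\sqrt{\omega_m\Delta_m}. \tag{9}$$

We next approximate $D_L$ by a convex set. Put $d_i=h_i-h_{i+1}$ and

$$g(v)=\sum_id_i\min(1,2^{i+1}v),\qquad C_L=\{(v,u)\in S:u\le g(v)\}.$$

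The function $g$ is concave, so $C_L$ is convex. On column $l$ we have $g(v)=h_l+\sum_{i<l}d_i2^{i+1}v$. Hence $C_L\supset D_L$. Moreover, $E_{L,m}=(C_L\setminus D_L)\cap\mathscr Y_m$ depends only on the $L_k$ with $k\le m$, so it takes at most $4^{2^{m+1}}$ values.

The $d_i$ with $i$ in block $k$ add up to at most $\Delta_k+\Delta_{k+1}$. For such an $i$ and for $m\ge k$, the sum of $2^{i+1-l}$ over the columns $l>i$ of block $m$ is at most $4\cdot2^{k-m}$. Indeed, it is always at most 2, and for $k<m$ it is at most $2\cdot2^{2^{k+1}-2^m}$. Consequently

$$\mu(E_{L,m})\le2^{-m}\omega_m\kappa_m,\qquad\kappa_m=4\sum_{k\le m}2^{k-m}(\Delta_k+\Delta_{k+1}),$$

and $\sum_m\kappa_m\le16$. The usual bound for the maximum of finitely many Gaussian variables now yields

$$\mathrm E\max_L|\mathbb W(C_L)-\mathbb W(D_L)|\le\sum_m\mathrm E\max_L|\mathbb W(E_{L,m})|\lesssim\sum_m\sqrt{\omega_m\kappa_m}\le4.$$

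On the other hand, the supremum of the right side of (9) over $\Delta_0,\dots,\Delta_M$ is $(\sum_{m\le M}m^{3/2}\omega_m)^{1/2}$, which tends to infinity with $M$. So $\mathrm E\max_L\mathbb W(C_L)$ is unbounded. □

## APPENDIX

Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]^2$, and put $s(n)=\mathrm E\sup_D\sum_{i\le n}\varepsilon_i1_D(U_i)$, where $D$ ranges over the lower sets of the square. By Hall's theorem, the supremum is the number of plus points left over by a maximum up-right matching of minus points to plus points. The up-right matching theorem states that

$$s(n)\asymp\sqrt n\,(\log n)^{3/4},\qquad n\ge2. \tag{10}$$

The lower bound is due to Shor (1986) and the upper bound to Leighton and Shor (1989); see also Rhee and Talagrand (1988). Here we derive from (10) the grid versions needed in Section 3.

**LEMMA A.1.** *Let $L$ range over the staircases of an $N\times N'$ grid, where $N'\le N$.*

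(a) *If the cells are disjoint sets, each of probability at most $\pi$, then for every $n$*
$$\mathrm E\max_L|\mathbb G_n1_L|\lesssim\sqrt{\pi NN'}\,(\log2N)^{3/4}.$$

(b) *If $N'=N$ and the $g_z$ are independent standard normal variables indexed by the cells, then*
$$\mathrm E\max_L\sum_{z\in L}g_z\gtrsim N(\log N)^{3/4}.$$

PROOF. (a) Let the $\xi_z$ be independent sums of a Poisson($\lambda$) number of random signs, and put $\Gamma(\lambda)=\mathrm E\max_L\sum_{z\in L}\xi_z$. Symmetrize, and replace the sample size by a Poisson variable as in (5). Then use Jensen's inequality to raise the intensity of each cell to $n\pi$. Removing the absolute values costs a factor 2, since the empty set is a staircase. Thus $\sqrt n\,\mathrm E\max_L|\mathbb G_n1_L|\lesssim\Gamma(n\pi)$, and it suffices to show that

$$\Gamma(\lambda)/\sqrt\lambda\lesssim\sqrt{NN'}\,(\log2N)^{3/4}. \tag{11}$$

Put $\nu=\lambda NN'$ and identify the grid with a regular grid in the unit square. By (10) and the inequalities of Cauchy–Schwarz and Jensen,

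$$\Gamma(\lambda)\le\mathrm Es(\Pi_\nu)\lesssim\sqrt\nu\,(\log(2+\nu))^{3/4}.$$

This proves (11) for $\lambda\le N^2$.

For $\lambda\ge N^2$ we use the mean central limit theorem [see Goldstein (2010)]. It states that a normalized sum of $k$ i.i.d. standardized variables with third absolute moment $\beta$ is within $L_1$-Wasserstein distance $\beta/\sqrt k$ of the standard normal law. Write $\xi_z$ as a sum of $\lceil\lambda\rceil$ i.i.d. terms. We obtain a coupling with $\mathrm E|\xi_z/\sqrt\lambda-g_z|\lesssim1/N$. Hence $|\Gamma(\lambda)/\sqrt\lambda-\Gamma(N^2)/N|\lesssim N'\le\sqrt{NN'}$, and (11) follows.

(b) Denote the expectation by $\gamma$. Put $n=N^2$ uniform points in the regular grid of the unit square, and let $M(B)$ be the number that fall in a set $B$ of cells. Then $\mathrm Ee^{M(B)}\le e^{2|B|}$. Therefore the nonnegative variable

$$V=\max_{L,L'}\big(M(L\triangle L')-2|L\triangle L'|\big)$$

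satisfies $\mathrm EV\le\log\mathrm Ee^V\le\log16^N\le3N$.

Every lower set of the square lies between two staircases that differ in at most $2N$ cells. Hence

$$s(n)\le\mathrm E\max_L\sum_{i\le n}\varepsilon_i1_L(U_i)+4N+\mathrm EV .$$

Replacing the signs by standard normal variables costs a factor $\sqrt{\pi/2}$. Given the points, the resulting process has increment variances $M(L\triangle L')\le2|L\triangle L'|+V$. Use the Sudakov–Fernique inequality to compare it with $\sqrt2\sum_{z\in L}g_z+\sqrt V\,g_L'$, where the $g'_L$ are further independent standard normal variables. Since $\mathrm E\max_Lg'_L\lesssim\sqrt N$, we obtain $s(N^2)\lesssim\gamma+N$.

Finally, $\gamma\ge\mathrm E(\sum_zg_z)^+=N/\sqrt{2\pi}$. So $s(N^2)\lesssim\gamma$, and (10) gives the claim. □
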